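\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A short convergence proof for residual-based extended\\ randomized Kaczmarz methods for matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained convergence proof for the residual-based randomized extended Kaczmarz method with Nesterov momentum, which Bao, Li, Xing, Li and Wang introduced for inconsistent matrix equations. One Cauchy--Schwarz estimate controls both the row step and the column step. The proof covers all matrices, starting points and momentum parameters allowed in their theorem, and it yields a strictly smaller convergence factor. Their error bound is recovered with the same constants and one change: the factor $w^k$ in its second term, which their argument does not justify, becomes the factor $q^k$ of its first term. We obtain the unchanged inequality only for large $k$ and for starting points other than the solution.
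\end{abstract}

\section{Introduction}\label{sec1}

Let $A\in\mathbb R^{m\times n}$ be nonzero and let $B\in\mathbb R^{m\times p}$. The matrix equation
\begin{equation}\label{eq:main}
AX=B
\end{equation}
need not be consistent, and the aim is to compute $X_*=A^+B$, the least-squares solution of smallest Frobenius norm.

For consistent linear systems, Strohmer and Vershynin~\cite{SV} proved linear convergence of the Kaczmarz method with rows sampled according to their squared norms. Needell~\cite{Needell} treated noisy right-hand sides by splitting the error of a step into two orthogonal parts. Zouzias and Freris~\cite{ZF} added a column iteration and obtained the randomized extended Kaczmarz method, which converges to the least-squares solution. Du~\cite{Du} refined its analysis by viewing it as two coupled Kaczmarz iterations, and Li et al.~\cite{LBXG} developed versions for \eqref{eq:main}.

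Rows can also be sampled according to the current residual. Steinerberger~\cite{St} showed that, for consistent systems of full column rank with normalized rows, this retains the rate of \cite{SV}. Gao and Chen~\cite{GC} used residual sampling in both steps of the extended method. Recently, Bao et al.~\cite{Bao} introduced the corresponding method for \eqref{eq:main} (DREK) and its variant with Nesterov momentum (MDREK), and analyzed them without a rank assumption. The difficulty is that the row probabilities come from a perturbed residual, whereas progress is measured by the true error. Their proof rests on four lemmas, and it passes from the error to the residual and back by two applications of Young's inequality.

Here we avoid both passages by pairing the perturbed residual directly with the unperturbed one. The resulting lemma is the only one needed. The outer scheme, a one-step estimate followed by a two-term recurrence, is that of \cite{Bao}, and the device for solving the recurrence is taken from Loizou and Richt\'arik~\cite{LR}.

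Our statement differs from \cite[Theorem~1]{Bao} in one respect. The last step of the proof given there treats a term depending on $k$ as a constant, so the printed error bound is not established. We prove the convergence assertion in full, together with a bound stronger than the one that proof gives once its last step is repaired. We do not prove the printed inequality for every $k$; Section~\ref{sec3} says exactly what is missing.

We write $A_{i,:}$, $A_{:,j}$, $A^+$ and $R(A)$ for the $i$th row, the $j$th column, the pseudoinverse and the range of $A$, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. A matrix is said to lie in a subspace if all its columns do. The smallest nonzero and the largest eigenvalue of $A^TA$ are $\lambda$ and $\lambda_{\max}$, and
\[
\rho=\frac{\lambda}{\|A\|_F^2}\in(0,1],\qquad w=1-\rho,\qquad B^\perp=B-AX_* .
\]
Thus $A^TB^\perp=0$, and $\|AD\|_F^2\ge\lambda\|D\|_F^2$ whenever $D$ lies in $R(A^T)$.

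Section~\ref{sec2} recalls the methods and contains the whole convergence proof. Section~\ref{sec3} compares the result with the bound printed in \cite{Bao}, and Section~\ref{sec4} concludes.

\section{The residual-based methods and their convergence}\label{sec2}

Algorithm~\ref{alg} is MDREK, and DREK is the case $\gamma=0$. The column probabilities are written in the form used in the proofs of \cite{Bao}. If a residual is zero, the corresponding correction is zero and no index is drawn.

\begin{algorithm}[ht]
\caption{MDREK method for $AX=B$ \cite{Bao}}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $A$, $B$, $\gamma\ge0$, $Y^{(0)}=X^{(0)}$ lying in $R(A^T)$, and $Z^{(0)}=B$
\For{$k=0,1,2,\dots$}
\State With $\hat r=A^TZ^{(k)}$, draw $j$ with probability $\|\hat r_{j,:}\|_2^2/\|\hat r\|_F^2$
\State $Z^{(k+1)}=Z^{(k)}-A_{:,j}\,\hat r_{j,:}/\|A_{:,j}\|_2^2$
\State With $r=B-AY^{(k)}-Z^{(k+1)}$, draw $i$ with probability $\|r_{i,:}\|_2^2/\|r\|_F^2$
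\State $X^{(k+1)}=Y^{(k)}+(A_{i,:})^Tr_{i,:}/\|A_{i,:}\|_2^2$
\State $Y^{(k+1)}=X^{(k+1)}+\gamma(X^{(k+1)}-X^{(k)})$
\EndFor
\end{algorithmic}
\end{algorithm}

The following lemma describes one step. In it, $D$ is the current error and $W$ is the perturbation of the right-hand side.

\begin{lemma}\label{lem}
Let $D\in\mathbb R^{n\times p}$ lie in $R(A^T)$, let $W\in\mathbb R^{m\times p}$ lie in $R(A)$, and put $r=W-AD$. Draw $i$ with probability $\|r_{i,:}\|_2^2/\|r\|_F^2$ and set $D'=D+(A_{i,:})^Tr_{i,:}/\|A_{i,:}\|_2^2$, with $D'=D$ if $r=0$. Then, for every $t\in[0,1]$,
\begin{equation}\label{eq:step}
E\|D'\|_F^2\le(1-t\rho)\|D\|_F^2+\frac{1+t\rho}{\lambda}\|W\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $V=A^+W$, so that $W=AV$ and $\|V\|_F^2\le\|W\|_F^2/\lambda$. If $r=0$, then $D'=D=V$ and \eqref{eq:step} holds. Assume $r\ne0$. Since $r=A(V-D)$, zero rows of $A$ are never drawn, and we omit them. With the orthogonal projector $Q_i=(A_{i,:})^TA_{i,:}/\|A_{i,:}\|_2^2$ we have $D'=(I-Q_i)D+Q_iV$. The two summands are orthogonal, so
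\begin{equation}\label{eq:pyth}
\|D'\|_F^2\le\|D\|_F^2-\|Q_iD\|_F^2+\|W\|_F^2/\lambda .
\end{equation}
As $\|A_{i,:}D\|_2=\|A_{i,:}\|_2\|Q_iD\|_F$, the Cauchy--Schwarz inequality gives
\[
\langle r,AD\rangle^2\le\Big(\sum_i\|A_{i,:}\|_2\,\|r_{i,:}\|_2\,\|Q_iD\|_F\Big)^2
\le\|A\|_F^2\,\|r\|_F^2\;E\|Q_iD\|_F^2 .
\]
On the other hand, $AD+r=W$, and therefore
\[
\frac{\langle r,AD\rangle^2}{\|r\|_F^2}=\|AD\|_F^2-\min_{s\in\mathbb R}\|AD+sr\|_F^2\ge\lambda\|D\|_F^2-\|W\|_F^2 .
\]
Hence $E\|Q_iD\|_F^2\ge tE\|Q_iD\|_F^2\ge t\rho\,(\|D\|_F^2-\|W\|_F^2/\lambda)$. Taking expectations in \eqref{eq:pyth} completes the proof.
\end{proof}

For $\alpha\in(0,1]$ and $\gamma\ge0$, define
\begin{gather*}
\delta=1-\alpha^2\rho,\qquad \eta_1=\delta(1+2\gamma)(1+\gamma),\qquad \eta_2=\delta(1+2\gamma)\gamma,\\
q=\frac{\eta_1+\sqrt{\eta_1^2+4\eta_2}}{2},\qquad \xi=q-\eta_1,\qquad \tau=\frac{1+\alpha^2\rho}{\lambda}.
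\end{gather*}
For $\alpha<1$, define also
\[
\beta=\frac{\alpha}{1-\alpha},\qquad
\theta=\frac{\alpha\beta}{\|A\|_F^2}+\frac{1+\beta}{\lambda}=\frac{\tau}{1-\alpha}.
\]
Apart from $\tau$, these are the constants of \cite[Theorem~1]{Bao}, where $\alpha,\beta$ are called $\alpha_1,\beta_1$ and $\alpha=1$ is excluded. The condition $\gamma<(1-\sqrt\delta)/(2\sqrt\delta)$ imposed there is equivalent to $\delta(1+2\gamma)^2<1$.

\begin{theorem}\label{thm}
Let $\alpha\in(0,1]$ and $\gamma\ge0$ satisfy $\delta(1+2\gamma)^2<1$. Then $w\le\delta\le q<1$ and $\xi\ge0$, and the iterates of Algorithm~\ref{alg} converge to $X_*=A^+B$ in mean square and almost surely. For all $k\ge0$,
\begin{equation}\label{eq:conv}
E\|X^{(k)}-X_*\|_F^2\le q^k(1+\xi)\|X^{(0)}-X_*\|_F^2+\tau\|AX_*\|_F^2\sum_{l=1}^kq^{k-l}w^l .
\end{equation}
In particular, if $\alpha<1$, then $q>0$ and
\begin{equation}\label{eq:closed}
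E\|X^{(k)}-X_*\|_F^2\le q^k(1+\xi)\|X^{(0)}-X_*\|_F^2+\frac{\theta\,q^k\lambda_{\max}\|X_*\|_F^2}{1-q}.
\end{equation}
\end{theorem}

\begin{proof}
The definitions give $q\ge\eta_1\ge\delta\ge w$, so $\xi\ge0$, and $q\xi=\eta_2$. Consequently
\[
(1-q)(1+\xi)=1-\eta_1-\eta_2=1-\delta(1+2\gamma)^2>0,
\]
and $q<1$. By induction, $X^{(k)}-X_*$ and $Y^{(k)}-X_*$ lie in $R(A^T)$, and $Z^{(k)}-B^\perp$ lies in $R(A)$.

We apply Lemma~\ref{lem} to each step, conditionally on all earlier draws. The column step is the step of the lemma for the matrix $A^T$, which has the same $\lambda$ and $\rho$, with $D=Z^{(k)}-B^\perp$ and $W=0$. Taking $t=1$ and using $Z^{(0)}-B^\perp=AX_*$, we get
\[
E\|Z^{(k)}-B^\perp\|_F^2\le w^k\|AX_*\|_F^2 .
\]
The row step is the step of the lemma with $D=Y^{(k)}-X_*$ and $W=B^\perp-Z^{(k+1)}$. Put $X^{(-1)}=X^{(0)}$ and $F_k=E\|X^{(k)}-X_*\|_F^2$. Since $D=(1+\gamma)(X^{(k)}-X_*)+\gamma(X_*-X^{(k-1)})$, convexity of the squared norm gives
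\[
E\|D\|_F^2\le(1+2\gamma)\big((1+\gamma)F_k+\gamma F_{k-1}\big).
\]
The choice $t=\alpha^2$ therefore yields $F_{k+1}\le\eta_1F_k+\eta_2F_{k-1}+\tau w^{k+1}\|AX_*\|_F^2$, that is,
\[
F_{k+1}+\xi F_k\le q\,(F_k+\xi F_{k-1})+\tau w^{k+1}\|AX_*\|_F^2 .
\]
Iterating from $F_0+\xi F_{-1}=(1+\xi)F_0$ proves \eqref{eq:conv}. The sum in \eqref{eq:conv} is at most $kq^k$. Hence $E\sum_k\|X^{(k)}-X_*\|_F^2<\infty$, which gives both kinds of convergence.

If $\alpha<1$, then $q-w\ge(1-\alpha^2)\rho\ge(1-\alpha)(1-q)>0$, so
\[
\tau\sum_{l=1}^kq^{k-l}w^l\le\frac{\tau wq^k}{q-w}\le\frac{\theta q^k}{1-q}.
\]
Together with $\|AX_*\|_F^2\le\lambda_{\max}\|X_*\|_F^2$, this gives \eqref{eq:closed}.
\end{proof}

\begin{corollary}\label{cor:drek}
For every $X^{(0)}$ lying in $R(A^T)$, the DREK iterates converge to $X_*$, and
\[
E\|X^{(k)}-X_*\|_F^2\le w^k\Big(\|X^{(0)}-X_*\|_F^2+k\,\frac{1+\rho}{\lambda}\|AX_*\|_F^2\Big).
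\]
They also satisfy \eqref{eq:closed} with $q=\delta$ and $\xi=0$ for every $\alpha\in(0,1)$.
\end{corollary}

\begin{proof}
For $\gamma=0$ we have $q=\delta$ and $\xi=0$. The displayed bound is \eqref{eq:conv} with $\alpha=1$.
\end{proof}

\section{Comparison with the original error bound}\label{sec3}

In this section $\alpha<1$, $F_k=E\|X^{(k)}-X_*\|_F^2$ and $C=\lambda_{\max}\|X_*\|_F^2$. The inequality printed in \cite[Theorem~1]{Bao} is
\begin{equation}\label{eq:printed}
F_k\le q^k(1+\xi)F_0+\frac{\theta\,w^kC}{1-q},
\end{equation}
which is \eqref{eq:closed} with $w^k$ in place of the second $q^k$. The argument in \cite{Bao} arrives at
\begin{equation}\label{eq:rec}
F_k\le\eta_1F_{k-1}+\eta_2F_{k-2}+\theta w^kC
\end{equation}
and then invokes a lemma on recurrences with a constant last term. This replaces the earlier terms $\theta w^lC$, $l<k$, by the smaller term $\theta w^kC$, which is not permitted. Keeping those terms gives
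\[
F_k\le q^k(1+\xi)F_0+\theta C\sum_{l=1}^kq^{k-l}w^l .
\]
Our bound \eqref{eq:conv} implies this for every $k$, even with the second term multiplied by $1-\alpha$.

Because Theorem~\ref{thm} allows $\alpha=1$, it also improves on \eqref{eq:printed} itself as $k\to\infty$, unless the iteration is started at the solution.

\begin{corollary}\label{cor:printed}
Let $\alpha\in(0,1)$ and $0\le\gamma<(1-\sqrt\delta)/(2\sqrt\delta)$. Let $q_*$ be the value of $q$ obtained by replacing $\delta$ with $w$. Then $q_*<q$ and $F_k=O(kq_*^k)$. If $X^{(0)}\ne X_*$, then \eqref{eq:printed} holds for all sufficiently large $k$, even with its second term deleted.
\end{corollary}

\begin{proof}
We have $w<\delta$, and $q$ is strictly increasing in $\delta$, so $q_*<q$. Also $w(1+2\gamma)^2<1$, so \eqref{eq:conv} applies with $\alpha=1$ and gives $F_k=O(kq_*^k)=o(q^k)$. If $F_0>0$, this is eventually below $q^k(1+\xi)F_0$.
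\end{proof}

We neither prove nor disprove \eqref{eq:printed} for the remaining values of $k$, or for $X^{(0)}=X_*$. The next example shows that it cannot be deduced in general from \eqref{eq:rec} or from \eqref{eq:step}.

\begin{example}
Take $A=I_2$, $p=1$, $\gamma=0$ and $X^{(0)}=X_*=B\ne0$, so that $\lambda=1$ and $w=\frac12$. Run Algorithm~\ref{alg}, but draw all indices independently and uniformly. Each step then satisfies $E\|D'\|_F^2=\frac12\|D\|_F^2+\frac12\|W\|_F^2$. Hence \eqref{eq:step} holds, and so does \eqref{eq:rec}. The same identity gives $E\|Z^{(k)}\|_F^2=2^{-k}C$ and $F_{k+1}=\frac12F_k+2^{-k-2}C$, so that
\[
F_k=\tfrac k2\,w^kC .
\]
This violates \eqref{eq:printed} as soon as $k>2\theta/(1-q)$. The sampling rule has been changed, so this is not a counterexample for MDREK. It shows that a proof of \eqref{eq:printed} would need information about residual sampling beyond these one-step estimates.
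\end{example}

\section{Conclusion}\label{sec4}

The convergence of DREK and MDREK, for matrices of any rank and over the whole momentum range of \cite{Bao}, follows from one estimate for a perturbed Kaczmarz step. That estimate remains valid at $\alpha=1$, where the constant $\theta$ blows up, and so it gives a smaller convergence factor. Whether \eqref{eq:printed} holds for every $k$ and every starting point is left open.

\begin{thebibliography}{9}

\bibitem{SV} Strohmer, T., Vershynin, R.: A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl. \textbf{15}, 262--278 (2009)

\bibitem{Needell} Needell, D.: Randomized Kaczmarz solver for noisy linear systems. BIT \textbf{50}, 395--403 (2010)

\bibitem{ZF} Zouzias, A., Freris, N.M.: Randomized extended Kaczmarz for solving least squares. SIAM J. Matrix Anal. Appl. \textbf{34}, 773--793 (2013)

\bibitem{Du} Du, K.: Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss--Seidel algorithms. Numer. Linear Algebra Appl. \textbf{26}, e2233 (2019)

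\bibitem{LBXG} Li, W.-G., Bao, W.-D., Xing, L.-L., Guo, Z.-W.: Kaczmarz-type methods for solving matrix equations. Int. J. Comput. Math. \textbf{101}, 708--731 (2024)

\bibitem{St} Steinerberger, S.: A weighted randomized Kaczmarz method for solving linear systems. arXiv:2007.02910 (2020)

\bibitem{GC} Gao, C.-X., Chen, F.: Accelerating convergence of randomized extended Kaczmarz methods with double-space residuals. J. Appl. Math. Comput. \textbf{71}, 8463--8477 (2025)

\bibitem{Bao} Bao, W., Li, J., Xing, L., Li, W., Wang, J.: On convergence of residual-based extended randomized Kaczmarz methods for matrix equations. arXiv:2604.05726 (2026)

\bibitem{LR} Loizou, N., Richt\'arik, P.: Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods. Comput. Optim. Appl. \textbf{77}, 653--710 (2020)

\end{thebibliography}
\end{document}
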